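# THE COST OF IMPROVING THE DUALITY GAP ERROR BOUND IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root of the duality gap gives an inexpensive error bound for strictly convex quadratic programs. Under standard complexity assumptions, we show that in the worst case it has no inexpensive improvement, even with an identity Hessian and a known interior point. Consider a polynomial time bound of the form (constant) × (residual), the constant being shared by a box of cost vectors. Suppose its order exceeds 1/2, with a coefficient polynomial in the dimension and the best Lipschitz constant. Then either NP ⊆ P/poly, or two values of the residual test the feasibility of an arbitrary linear program of comparable size. The reduction is randomized, uses advice, and holds for infinitely many sizes. If one-way functions exist, then after any polynomial time preprocessing of the constraints, even a fixed percentage improvement at small residuals is P-hard to evaluate, under nonuniform reductions.

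**Key words:** quadratic programming, error estimates, duality gap, computational complexity.

**1. Introduction.** Quadratic programs are seldom solved only once. In control, in portfolio selection, and inside methods for nonlinear programming, the same constraints return with many cost vectors, and each run is halted at an approximate solution. The user then needs a guaranteed estimate of the distance to the optimum, at a cost well below that of finishing the computation.

The problem considered here is

$$\min\ \tfrac12x^THx+v^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1}$$

with $H$ positive definite and $A\in R^{m\times n}$ of rank $m$. Its solution is denoted by $x^*$, and unmarked norms are Euclidean. Many estimates, among them those of Pang (1987), are products

$$\|x-x^*\|\le\rho\cdot\varphi(x) \tag{2}$$

of a constant computed in advance and a residual computed for each $x$. Charnes and Semple (1991) noticed that in the estimates then known one factor or the other was expensive, and that effort saved on one appeared to return in the other. They offered a cheap alternative. In their dual formulation a multiplier $u\ge0$ generates a point $x=Pu+c$ with $Ax=b$. When $x\ge0$ the duality gap is $x^Tu$, and

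$$\|x-x^*\|\le\sqrt{\lambda_m\,x^Tu}, \tag{3}$$

where $\lambda_m$ is the largest eigenvalue of $P$. (Their Corollary 3.4 has a removable factor 2 under the root.)

The square root can cost half of the correct digits, because the error also satisfies

$$\|x-x^*\|\le L\,r,\qquad r=\|\min(x,u)\|, \tag{4}$$

with a constant $L$ determined by $H$ and $A$. Is there a bound that is about as cheap as (3) and recovers some of the accuracy of (4)?

We show that, under standard complexity assumptions, there is not, and that the trade-off noticed by Charnes and Semple is forced. It suffices to treat $H=I$, so that $\lambda_m\le1$, and points $x,u$ with entries in $[0,2]$. Let $L\ge1$ be the best constant in (4). We ask of a bound $B$ either that

$$\|x-x^*\|\le B\le(nL)^Cr^\alpha \tag{5}$$

for some fixed $\alpha\in(1/2,1]$ and $C>0$, or merely that

$$\|x-x^*\|\le B\le(1-\gamma)\sqrt{x^Tu}+(nL)^Cr^\alpha \tag{6}$$

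for some such $\alpha,C$ and some fixed $\gamma\in(0,1)$. Bound (3) meets (5) with $\alpha=1/2$ and meets (6) with $\gamma=0$. Work done in advance is required to serve many cost vectors, since a single problem can be solved outright in polynomial time (Kozlov, Tarasov and Khachiyan (1979)). There are two main results.

*Products (Theorem 3.4).* Let $\rho$ and $L$ refer to fixed constraints and a box of cost vectors. Suppose that a product (2), with both factors computable in polynomial time, satisfies (5). Unless NP has polynomial size circuits, two values of $\varphi$ then test the feasibility of an arbitrary system of linear inequalities. The reduction increases size by only a constant factor. It is randomized, uses advice, and holds for infinitely many sizes.

*Arbitrary preprocessing (Theorem 3.5).* Let $L$ refer to $A$ alone, allow any polynomial time preprocessing of $(A,b)$, and let $B$ be any polynomial time function of the result, the data and $(x,u)$. If one-way functions exist and $B$ satisfies (6), then evaluating $B$ is P-hard under nonuniform reductions. Unless all of P has fast parallel circuits, both the exponent and the constant of (3) are therefore optimal, in the sense of (6), among bounds evaluated by such circuits.

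Earlier hardness results concern particular constants. Khachiyan (1995) and Tunçel (1999) proved inapproximability for extremal subdeterminants and for a related condition number, and Peña, Vera and Zuluaga (2019) connected these quantities with Hoffman's constant. Recently Li, Liu and You (2026) proved APX-hardness for the Lipschitz constant of a parametric quadratic program. Our preliminary Theorem 3.1 is of this kind, and it borrows Khachiyan's idea of turning a hidden zero minor into a very small one. Such results leave open whether a better residual could make the hard constant unnecessary. Theorems 3.4 and 3.5 range over all choices of residual, and we know of no earlier results that do so.

Section 2 proves (3) and (4), shows that one linear program per point suffices for (5), and constructs the test problems. Section 3 derives the lower bounds.

**2. The Test Problems.** From now on $H=I$. Then $P$ is the orthogonal projector onto the null space of $A$, and the relation $x=Pu+c$ is equivalent to

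$$Ax=b,\qquad x+v-u\in\operatorname{range}A^T. \tag{7}$$

Any $(x,u)$ satisfying (7) is called a *pair*. A pair with all entries in $[0,2]$ is a *candidate*. If (1) is feasible, there is a pair $(x^*,u^*)\ge0$ with $(x^*)^Tu^*=0$. We write $E=\|x-x^*\|$. By (7), the vector $d^*=x^*-x$ solves

$$\min\ \Phi(d)=\tfrac12\|d\|^2+u^Td\quad\text{s.t.}\quad Ad=0,\quad d\ge-x. \tag{8}$$

Let $L(A)$ be the least $L\ge1$ such that (4) holds for all pairs of all feasible problems with matrix $A$. A *family* $\mathcal F=(A,b,V)$ consists of feasible constraints and a box $V$ of cost vectors. We define $L(\mathcal F)$ in the same way, using only problems of the family, so that $L(\mathcal F)\le L(A)$. Finally, $\chi(A)$ is the ratio of the largest to the smallest modulus of a nonzero $m\times m$ minor of $A$.

The first proposition collects standard facts. Its second part uses the proximity argument of Cook, Gerards, Schrijver and Tardos (1986).

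PROPOSITION 2.1. The following estimates hold.

1. Every candidate satisfies $E^2\le x^Tu\le2\sqrt n\,r$.
2. $L(A)\le n\chi(A)$.

*Proof.* By (7),

$$E^2=(x-x^*)^T(u-u^*)=x^Tu-x^Tu^*-u^Tx^*\le x^Tu.$$

Also $x_iu_i\le2\min(x_i,u_i)$. This gives part 1.

For part 2 take any pair, and put $d=x-x^*$ and $w=\min(x,u)$. The vectors $x-w$ and $u-w$ are nonnegative and complementary. Hence

$$(d_i-w_i)(u_i-w_i-u_i^*)\le0\quad\text{for all }i. \tag{9}$$

Write $d$ as a sum of null vectors $g$ of $A$, each of minimal support and each agreeing in sign with $d$ on its support. By Cramer's rule, the moduli of two nonzero entries of such a $g$ have ratio at most $\chi(A)$.

By (7), $g^T(d-w)=g^T(u-w-u^*)$. If $|d_i|>|w_i|$ throughout the support of $g$, the left side is positive, while (9) makes the right side nonpositive. So each $g$ has an index $i(g)$ in its support with $|d_{i(g)}|\le|w_{i(g)}|$. Therefore

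$$\|d\|_\infty\le\chi(A)\sum_g|g_{i(g)}|\le\chi(A)\|w\|_1,$$

and part 2 follows. ∎

One way to obtain (5) is to take $\rho=L$ and $\varphi=r$. Another takes $\rho=1$ and solves a linear program for each candidate, by the piecewise linear device of Charnes and Lemke (1954).

If $r=0$ then $E=0$, so suppose $r>0$. Choose $\tau$ with $r/2\le\tau\sqrt n\le r$, and let $k\ge0$ be the least integer with $2^k\tau\ge\sqrt{x^Tu}$. Let $\psi$ be the piecewise linear function that interpolates $\xi^2/2$ at $0,\pm\tau,\pm2\tau,\dots,\pm2^k\tau$, continued linearly beyond these points.

PROPOSITION 2.2. For a candidate $(x,u)$, let $\hat d$ solve the linear program

$$\min\ u^Td+\sum_i\psi(d_i)\quad\text{s.t.}\quad Ad=0,\quad d\ge-x,\quad\|d\|_\infty\le2^k\tau.$$

Then $B=(3\|\hat d\|+r)/2$ satisfies $E\le B\le3E+2r\le5Lr$.

*Proof.* By Proposition 2.1, $d^*$ is feasible for this program. Optimality gives subgradients $\sigma_i\in\partial\psi(\hat d_i)$ with $(u+\sigma)^T(d^*-\hat d)\ge0$. From (8), $(u+d^*)^T(\hat d-d^*)\ge0$. Adding these, we obtain

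$$\|d^*-\hat d\|^2\le(\sigma-\hat d)^T(d^*-\hat d).$$

The slopes of $\psi$ satisfy $|\sigma_i-\hat d_i|\le(|\hat d_i|+\tau)/2$. Thus $\|d^*-\hat d\|\le(\|\hat d\|+r)/2$. This yields both $E\le B$ and $\|\hat d\|\le2E+r$. ∎

We now construct problems on which (3) is almost exact. Let $g_1,\dots,g_p$ be linear forms with integer coefficients in a scalar $t$ and a vector $y$, and let $K$ be a positive integer. Let $G_0$ be the matrix whose rows, numbered $0,\dots,p$, are

$$Kt,\quad g_1,\quad\dots,\quad g_p.$$

We assume that $G_0$ has full column rank, and we let $D\ge1$ bound the moduli of all its subdeterminants. Given $\varepsilon,\eta\in(0,1]$, obtain $G$ from $G_0$ by replacing the last row with $\eta g_p-K\varepsilon t$. Put

$$A=[\,G^T,\ -G^T\,],\qquad n=2(p+1).$$

The two coordinates belonging to row $j$ are marked by superscripts $+$ and $-$. For a set $J\subseteq\{1,\dots,p-1\}$ define

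$$x=\varepsilon^2e_0^+,\qquad u^+=(1,2,\dots,2),\qquad u_j^-=\begin{cases}0&j\in J\cup\{0,p\},\\2&\text{otherwise,}\end{cases} \tag{10}$$

where $e_0^+$ is a unit vector. Set $b=Ax$ and $v=u-x$. Then $(x,u)$ is a candidate with

$$x^Tu=r=\varepsilon^2.$$

The constraints do not depend on $J$. The vector $e$ of ones satisfies $Ae=0$, so $x+e$ is an interior point with every entry at least 1.

Call $J$ a *key* if the linear program

$$\max\ g_p(1,y)\quad\text{s.t.}\quad g_j(1,y)\ge0\quad(j\in J)$$

has value zero, and has an optimal solution $y^0$ with $|g_j(1,y^0)|\le K$ for all $j=1,\dots,p$.

**Lemma 2.3.** *If $J$ is a key, the candidate (10) has error $E\ge\varepsilon(1-\varepsilon-\eta pD)$.*

*Proof.* Put $\bar y=(1,y^0)/K$. The vector $G\bar y$ has first entry 1 and last entry $-\varepsilon$. Its other entries lie in $[-1,1]$ and are nonnegative on $J$. Hence $\bar u=u-A^T\bar y$ has $\bar u_0^+=0$ and $\bar u_p^-=-\varepsilon$, and all its other entries are nonnegative.

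Only the coordinate $0^+$ of $d^*$ can be negative. Thus $u^Td^*=\bar u^Td^*\ge-\varepsilon E$, and

$$\Phi(d^*)\ge\tfrac12(\varepsilon-E)^2-\tfrac12\varepsilon^2. \tag{11}$$

Linear programming duality gives $\lambda\ge0$ with $g_p+\sum_{j\in J}\lambda_jg_j=0$ identically. Taking a basic solution, we have $\lambda_j\le D$. Define $d$ by

$$d_0^+=-\varepsilon^2,\qquad d_p^-=\varepsilon,\qquad d_j^-=\varepsilon\eta\lambda_j\quad(j\in J),$$

with zeros elsewhere. Then $Ad=0$, $d\ge-x$ and $u^Td=-\varepsilon^2$. Consequently

$$\Phi(d^*)\le\Phi(d)=-\tfrac12\varepsilon^2+\tfrac12\varepsilon^2(\varepsilon^2+\eta^2\|\lambda\|^2).$$

Comparison with (11) gives $|\varepsilon-E|\le\varepsilon(\varepsilon+\eta pD)$. ∎

Next we make keys hard to find. A *graph* will mean a simple directed graph $\Gamma$ on the vertices $1,\dots,\ell$, with $\ell\ge2$, that is connected when directions are ignored. It is *traceable* if it has a directed Hamiltonian path from 1 to $\ell$. Traceability is NP-complete (see Garey and Johnson (1979)). Connectivity is no restriction, since arcs into vertex 1 can be added freely.

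Let $y=(\pi_2,\dots,\pi_\ell,z)$, where $z$ is a possibly empty vector, and set $\pi_1=0$. For each arc $a=(i,i')$ we take the form

$$\pi_i+t-\pi_{i'}+M_ah_a(t,z), \tag{12}$$

where $h_a$ is an integer form and $M_a$ is an integer. The last form is

$$g_p=\pi_\ell-(\ell-1)t. \tag{13}$$

All remaining forms involve only $t$ and $z$, and they include every coordinate of $z$. Thus $G_0$ has full column rank.

Each maximal minor of $G_0$ is a polynomial in $M=(M_a)$. Call $M$ *regular* if it is a zero only of those minors that vanish identically. When all $h_a=0$, every $M$ is regular.

**Lemma 2.4.** *Suppose $\Gamma$ is not traceable, $M$ is regular, and $2KD\varepsilon\le\eta$. Then $L(A)\le3nD/\eta$.*

*Proof.* Up to sign, the nonzero maximal minors of $A$ are those of $G$. A minor that avoids row $p$ is an integer of modulus at most $D$. A minor that uses row $p$ equals $\eta\delta_0-K\varepsilon\delta_1$. Here $\delta_0$ is the determinant of the corresponding submatrix $S$ of $G_0$, and $\delta_1$ is the cofactor in $S$ of row $p$ and column $t$.

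We claim that if $\delta_0$ vanishes identically in $M$, then so does $\delta_1$. Otherwise fix a real $M$ with $\delta_1\ne0$. The adjugate of $S$ then has rank one, and equals $\xi\mu^T$ with $S\xi=0$ and $\mu^TS=0$. Since $\delta_1\ne0$, we have $\mu_p\ne0$, and we may normalize $\xi=(1,\pi,z)$. For each arc $a$ whose row belongs to $S$,

$$0=\frac{\partial\delta_0}{\partial M_a}=\mu_ah_a(1,z).$$

Call such an arc *used* if $\mu_a\ne0$. From $S\xi=0$ we obtain $\pi_{i'}=\pi_i+1$ on every used arc, and also $\pi_\ell=\ell-1$.

Let $U$ be the set of vertices joined to $\ell$ by used arcs, ignoring direction. Suppose $1\notin U$. Apply $\mu^TS$ to the vector with $t=0$, $z=0$, and $\pi$ equal to the indicator of $U$. Only row $p$ contributes, so $\mu_p=0$, which is false.

Hence a simple path of used arcs joins 1 to $\ell$. Along it $\pi$ rises by 1 on each forward arc and falls by 1 on each backward arc. The total rise is $\ell-1$, so the path is a directed Hamiltonian path. This contradiction proves the claim.

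At a regular $M$, therefore, either $\delta_0=\delta_1=0$, or $1\le|\delta_0|\le D$ and $K\varepsilon|\delta_1|\le\eta/2$. Every nonzero maximal minor of $G$ has modulus between $\eta/2$ and $3D/2$. So $\chi(A)\le3D/\eta$, and Proposition 2.1 applies. ∎

**3. Complexity Estimates.** In this section the inputs and outputs of algorithms are rational. We begin with the residual $r$ itself, for which the difficulty lies in the constant.

**Theorem 3.1.** *Let $\varepsilon=\varepsilon(n)\in(0,n^{-6}]$ be computable in time polynomial in $n$. It is NP-hard to distinguish between the following two kinds of matrix $A$:*

1. *$L(A)\le5n^5$.*
2. *Some candidate of a problem with matrix $A$ has $x^Tu=r=\varepsilon^2$ and $E\ge(1-2/n)\varepsilon$.*

*Proof.* Given $\Gamma$, use only the forms (12) and (13), with $h_a=0$, $K=\ell$ and $\eta=n^{-3}$. Without its column $t$, the matrix $G_0$ is totally unimodular. Expansion along that column shows that $D=3\ell$ is admissible. Since $\ell\le p\le n/2$, we have $2KD\varepsilon\le\eta$ and $\eta pD\le1/n$.

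If $\Gamma$ is not traceable, Lemma 2.4 gives case 1. Otherwise let $J$ consist of the arcs of a Hamiltonian path from 1 to $\ell$. Their inequalities imply $\pi_\ell\le\ell-1$, with equality when the vertices are assigned their positions $0,\dots,\ell-1$ on the path. So $J$ is a key, and Lemma 2.3 gives case 2. ∎

COROLLARY 3.2. Fix $\alpha\in(1/2,1]$ and a positive integer $C$. Unless P = NP, no polynomial time algorithm produces a constant $\rho(A)$ such that $E\le\rho(A)r^\alpha$ for all candidates, and such that $\rho(A)\le2^{n^C}$ whenever $L(A)\le5n^5$.

*Proof.* Take $\varepsilon=2^{-n^{C+6}}$. For large $n$, case 2 forces $\rho(A)\ge\varepsilon^{1-2\alpha}/2>2^{n^C}$. ∎

A better residual could evade this argument by noticing that $u$ displays a Hamiltonian path. To prevent that, we make the effect of the path depend on the feasibility of an integer system

$$\Sigma:\qquad Nz\le q,\quad z\ge0.$$

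The *size* of a system, or of a family, is the sum of its dimensions and of the binary lengths of its nonzero coefficients.

Use the forms (12) with $h_a=0$, the form (13), and the *system forms*, namely the entries of $qt-Nz$ and of $z$. Let $J_0$ index the system forms. Define $V$ by starting from the cost vector given by (10) with $J=J_0$, and letting $v_a^-$ range over $[0,2]$ for each arc $a$. Call the resulting family $\mathcal F(\Gamma,\Sigma)$. It contains the problem given by (10) for every $J\supseteq J_0$.

**Lemma 3.3.** *Suppose $2KD\varepsilon\le\eta$. If $\Gamma$ is not traceable, or if $\Sigma$ is infeasible, then*

$$L(\mathcal F(\Gamma,\Sigma))\le5n^3D^5/\eta.$$

*Proof.* The first case follows from Lemma 2.4. Suppose that $\Sigma$ is infeasible, and fix $v\in V$. Let $\beta^T$ be the row of $A$ belonging to $t$, and let $A'$ consist of the other rows. Then $\|\beta\|\le2D\sqrt n$. The matrix $A'$ does not involve $\varepsilon$, so $\chi(A')\le D/\eta$. The entries of $b$ corresponding to $A'$ are zero.

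For real $t$, let $X(t)$ be the projection of $t\beta-v$ onto the cone $\{x\ge0:A'x=0\}$. This cone is a product of three cones, belonging respectively to row 0, to the system forms, and to the forms (12) and (13). Put $\theta=1/(D\sqrt n)$. We claim that

$$\beta^T\bigl(X(t')-X(t)\bigr)\ge\theta^2(t'-t)\qquad(t<t'). \tag{14}$$

Let $f(t)$ be the norm of the system block of $X(t)$. The function $f$ is convex, and $f(0)=0$ because $v\ge0$. By Farkas' lemma, some nonnegative combination of the system forms equals a negative multiple of $t$. Its coefficients may be chosen as integers not exceeding $D$. Place them in the $-$ coordinates of the system block. The resulting vector $\mu$ lies in the cone, with $v^T\mu=0$ and $\beta^T\mu\ge1$. Hence

$$f(t)\ge(t\beta-v)^T\mu/\|\mu\|\ge\theta t\qquad(t\ge0).$$

Convexity now gives $\|X(t')-X(t)\|\ge\theta(t'-t)$ for $0\le t<t'$. The same inequality holds for $t<t'\le0$, since $X_0^-(t)=-Kt$ there. Projection onto a convex set satisfies

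$$(t'-t)\,\beta^T\bigl(X(t')-X(t)\bigr)\ge\|X(t')-X(t)\|^2.$$

This proves (14) on each half-line, and addition proves it in general.

Now let $(x,u)$ be any pair, and let $t$ be the coefficient of $\beta$ in $x+v-u$. Define $t^*$ in the same way from $(x^*,u^*)$, so that $x^*=X(t^*)$. The pair $(x,u)$ is also a pair for the problem with matrix $A'$ and cost $v-t\beta$. By Proposition 2.1,

$$\|x-X(t)\|\le(nD/\eta)\,r.$$

Since $\beta^Tx=\beta^Tx^*$, inequality (14) gives $|t-t^*|\le\theta^{-2}\|\beta\|\,\|x-X(t)\|$. Finally $\|X(t)-X(t^*)\|\le\|\beta\|\,|t-t^*|$. Altogether,

$$E\le(1+\|\beta\|^2/\theta^2)(nD/\eta)\,r\le(5n^3D^5/\eta)\,r.\qquad∎$$

A polynomial time constant can decide whether $\Sigma$ is feasible, and a cheap residual can recognize a path. The next theorem shows that their product cannot combine these two pieces of information. As usual, P/poly denotes the class of languages with polynomial size circuits.

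**Theorem 3.4.** *Let $\rho(\mathcal F)\ge0$ and $\varphi(\mathcal F,v,x,u)\ge0$ be computable in polynomial time. Suppose that, for some fixed $\alpha\in(1/2,1]$ and $C>0$, the product $B=\rho\varphi$ satisfies (5) with $L=L(\mathcal F)$ at every candidate of every family. Then either NP ⊆ P/poly, or the following holds for infinitely many $s$.*

*There is a table of polynomial size, depending only on $s$, with whose help any system $\Sigma$ of size at most $s$ is converted, in randomized nearly linear time, into a family, two of its candidates, and a threshold, of total size $O(s)$. If $\Sigma$ is feasible, the ratio of the two values of $\varphi$ reaches the threshold with probability at least $1/4$. If $\Sigma$ is infeasible, it never does.*

*Proof.* Let $s=\ell^3$, and consider $\mathcal F(\Gamma,\Sigma)$ for graphs on $\ell$ vertices and systems of size at most $s$. Then $n=O(s)$. Choose powers of two, depending only on $s$, in the following order:

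- $K\ge\ell$ bounds the system forms at $t=1$ at every vertex of every such system.
- $D$ bounds the subdeterminants of $G_0$.
- $\eta$ satisfies $\eta pD\le1/4$.
- $T\ge(5n^4D^5/\eta)^C$.
- $\varepsilon\le1/4$ satisfies $2KD\varepsilon\le\eta$ and $4T^2\varepsilon^{2\alpha-1}<1$.

By Hadamard's inequality all five can be taken with $O(s)$ bits. Each occurs in only a bounded number of entries, so the family has size $O(s)$.

Define a *reference candidate* by taking (10) with $J=J_0$ and adding $e_0^++e_0^-$ to both $x$ and $u$. This preserves (7). The new candidate has $r\le2$, and Proposition 2.1 gives $E\ge\sqrt2-\varepsilon\ge1$. Let $B_0=\rho\varphi_0$ be the bound there. Then $B_0\ge1$, and in particular $\rho,\varphi_0>0$.

Say that $\Sigma$ *exposes* $\Gamma$ if $B_0>2T$. This can be tested in polynomial time. By Lemma 3.3 and (5), only traceable graphs can be exposed.

We use a halving argument like that of Ko (1983). Start with the set $Y$ of all traceable graphs on $\ell$ vertices. While $Y$ is nonempty and some system exposes at least half of it, record that system and delete the graphs it exposes. At most $\ell^2+1$ systems are recorded. If $Y$ is exhausted, a graph is traceable exactly when a recorded system exposes it. If this happens for all large $\ell$, then NP ⊆ P/poly.

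Otherwise, for infinitely many $\ell$, we reach a nonempty set $Y$ of which every system exposes less than half. There are $2^{O(s\log s)}$ systems. By Hoeffding's inequality and a union bound, there is a list of $O(s\log s)$ members of $Y$ such that every system leaves at least a quarter of the list unexposed. The table consists of this list, a Hamiltonian path from 1 to $\ell$ in each listed graph, and the five numbers above.

Given $\Sigma$, choose $\Gamma$ at random from the list and write down $\mathcal F(\Gamma,\Sigma)$. Let $B_1=\rho\varphi_1$ be the bound at the candidate (10) for which $J$ consists of $J_0$ and the stored path. The test is

$$\varphi_1/\varphi_0\ge\varepsilon/(4T). \tag{15}$$

Its left side equals $B_1/B_0$.

If $\Sigma$ is feasible, then $J$ is a key, and Lemma 2.3 gives $B_1\ge\varepsilon/2$. With probability at least $1/4$ we also have $B_0\le2T$, and then (15) holds.

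If $\Sigma$ is infeasible, Lemma 3.3 and (5) give $B_1\le T\varepsilon^{2\alpha}<\varepsilon/(4T)$. Since $B_0\ge1$, the test fails. ∎

We now drop the product form. We also measure the bound against the larger constant $L(A)$, and we require only (6). Preprocessing may now pass arbitrary information to the evaluation, so the path must be concealed inside the candidate. For this we assume:

(W) There is a one-way function secure against polynomial size circuits.

Two sequences of distributions are *indistinguishable* if, for every polynomial size family of circuits, the two acceptance probabilities differ by less than any inverse polynomial in the index $k$, for large $k$. We use two known consequences of (W).

(W′) There is a polynomial time map $\Psi:\{0,1\}^k\to\{0,1\}^{2k}$ whose value at a uniform seed is indistinguishable from a uniform string (Håstad, Impagliazzo, Levin and Luby (1999)).

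(W″) For every polynomial size family of circuits $Q$ there are polynomial size circuits Enc, Dec and Sim, the first and last randomized, with three properties:

- For every input $\xi$ and every choice of random bits, $\mathrm{Dec}(\mathrm{Enc}(\xi))=Q(\xi)$.
- Once the random bits are fixed, each bit of $\mathrm{Enc}(\xi)$ depends on at most one bit of $\xi$.
- For every sequence of inputs, $\mathrm{Enc}(\xi)$ and $\mathrm{Sim}(Q(\xi))$ are indistinguishable.

Statement (W″) is Yao's garbled circuit construction; see Applebaum (2017).

**Theorem 3.5.** *Assume (W). Let a string $\rho$ be computed from $(A,b)$ in polynomial time, and let $B$ be computed from $(\rho,A,b,v,x,u)$ in polynomial time. Suppose that, for some fixed $\gamma\in(0,1)$, $\alpha\in(1/2,1]$ and $C>0$, condition (6) holds with $L=L(A)$ at every candidate.*

*Then for every language $\Lambda$ in P and all large $k$ there are $k+1$ constraint systems $(A,b)$ and a threshold, all of size polynomial in $k$, with the following property. Each word $w\in\{0,1\}^k$ determines a cost vector and a candidate for each system, again of polynomial size, every entry depending on at most one bit of $w$. The word lies in $\Lambda$ if and only if all $k+1$ values of $B$ reach the threshold.*

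*Proof.* Decreasing $\gamma$ if necessary, assume that it is rational. The range of $\Psi$ is in NP. The usual reductions therefore turn a string $\sigma\in\{0,1\}^{2k}$ into a graph $\Gamma_\sigma$ that is traceable exactly when $\sigma$ lies in this range. After padding, the number $\ell$ of vertices depends only on $k$ and is polynomial in $k$.

Let $\zeta$ be a vector of bits indexed by ordered pairs of vertices. Apply (W″) to

$$Q(w,\zeta)=\begin{cases}\zeta&w\in\Lambda,\\0&w\notin\Lambda.\end{cases}$$

We may assume that Dec consists of NAND gates.

We describe Dec by inequalities, as in the usual proof that linear programming is P-hard (see Greenlaw, Hoover and Ruzzo (1995)). Each input and each gate receives a variable $z_i$ and the forms $z_i$ and $t-z_i$. A gate $i$ with inputs $i',i''$ also receives

$$z_i+z_{i'}-t,\qquad z_i+z_{i''}-t,\qquad2t-z_i-z_{i'}-z_{i''}.$$

Each input $i$ receives two *switches*, $-z_i$ and $z_i-t$. Finally we add (12) and (13) for $\Gamma_\sigma$, taking $h_a=t-z_a$, where $z_a$ is the output of Dec indexed by the arc $a$.

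Let $\bar p$, polynomial in $k$, bound the number of forms. Put $R=2^{2\bar p+k+1}$, and draw the $M_a$ independently and uniformly from $\{\ell+1,\dots,\ell+R\}$. There are at most $2^{\bar p+1}$ maximal minors, each of degree at most $\bar p$. A nonzero polynomial of that degree vanishes with probability at most $\bar p/R$ (Schwartz (1980)). So $M$ is regular with probability at least $1-2^{-k}$.

Take $K=2\ell+R$ and an integer $D$ admissible for all $\sigma$ and $M$. Then choose $\eta$ and $\varepsilon$, depending only on $k$, so that

$$\eta\bar pD\le\gamma/4,\qquad\varepsilon\le\gamma/4,\qquad2KD\varepsilon\le\eta,\qquad(3n^2D/\eta)^C\varepsilon^{2\alpha-1}<\gamma/2. \tag{16}$$

All these numbers can be taken of polynomial length. The constraints $(A,b)$ now depend only on $\sigma$ and $M$.

For an input string $\omega$ of Dec, let $J(\omega)$ contain all of the forms $g_1,\dots,g_{p-1}$ other than switches, together with one switch for each input: $-z_i$ if $\omega_i=0$, and $z_i-t$ if $\omega_i=1$. Say that $(\sigma,M,\omega)$ *passes* if $B\ge(1-\gamma/2)\varepsilon$ at the candidate (10) with $J=J(\omega)$. A polynomial size circuit can test this by running both the preprocessing and the evaluation.

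Consider the following experiment. Draw a uniform seed and let $\sigma$ be its image under $\Psi$. Let $\zeta$ be the incidence vector of a fixed Hamiltonian path of $\Gamma_\sigma$ from 1 to $\ell$. Draw $M$, and put $\omega=\mathrm{Enc}(w,\zeta)$.

Suppose first that $w\in\Lambda$. At $t=1$ the inequalities in $J(\omega)$ force the inputs to equal $\omega$. By induction they force every gate to take its Boolean value, so the outputs equal $\zeta$. Thus $h_a=0$ on the path and $h_a=1$ on the other arcs. The path inequalities give $g_p\le0$. Assigning to each vertex its position on the path gives equality, and it satisfies the other arc inequalities because $M_a>\ell$. All forms have modulus at most $K$ at this point. Hence $J(\omega)$ is a key. By Lemma 2.3 and (16), $B\ge E\ge(1-\gamma/2)\varepsilon$. The experiment always passes.

Suppose now that $w\notin\Lambda$. Then $Q(w,\zeta)=0$. Apply (W″) with the seed held fixed: replacing $\omega$ by $\mathrm{Sim}(0)$ changes the probability of passing by $o(1)$. The modified experiment uses the seed only through $\sigma$. By (W′), replacing $\sigma$ by a uniform string again changes the probability by $o(1)$. Both estimates are uniform in $w$, since the distinguishing circuits are allowed to be nonuniform.

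After these replacements, with probability at least $1-2^{1-k}$ the graph is not traceable and $M$ is regular. In that event Lemma 2.4, (6) and (16) give

$$B\le(1-\gamma)\varepsilon+(3n^2D/\eta)^C\varepsilon^{2\alpha}<(1-\gamma/2)\varepsilon.$$

So for large $k$ the original experiment passes with probability at most $1/2$.

Take $k+1$ independent copies of the random choices. The probability that some word outside $\Lambda$ passes in all of them is at most $2^k2^{-k-1}<1$. Fix choices for which no such word exists. This fixes the constraints. By (W″) and (10), every entry of each cost vector and candidate then depends on at most one bit of $w$. ∎

COROLLARY 3.6. Assume (W), and assume that some language in P has no circuits of polynomial size and polylogarithmic depth. Then no bound satisfying the hypotheses of Theorem 3.5 can be evaluated from $(\rho,A,b,v,x,u)$ by circuits of polynomial size and polylogarithmic depth.

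*Proof.* Build the $k+1$ constraint systems and their strings $\rho$ into a circuit. Evaluate the bounds in parallel, compare them with the threshold, and take the conjunction. This would decide any language in P in polylogarithmic depth. ∎

We close with some remarks on the scope of these results. Corollary 3.6 covers every bound obtained from preprocessed data by a fixed number of matrix products, linear solves, sorts and componentwise arithmetic operations, since all of these have such circuits (see Greenlaw, Hoover and Ruzzo (1995)). In particular it covers a fixed number of Newton or active set corrections followed by (3).

The results concern the worst case, and the test problems are highly degenerate. Theorem 3.1 applies already at residuals of inverse polynomial size. The proofs of Theorems 3.4 and 3.5 use exponentially small residuals, of polynomial binary length. Nothing here excludes better estimates for special classes of matrices, or under a known margin of nondegeneracy.

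Within these limits the alternatives match. Order one is available with the constant $L$, which is NP-hard to approximate, or with the residual of Proposition 2.2, which needs a linear program for each candidate. By Theorem 3.4, a product satisfying (5) with a polynomial time constant must do comparable work in its residual, unless NP ⊆ P/poly. At order 1/2 the bound of Charnes and Semple needs neither.
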